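# Optimal Control of Perfect Plasticity with Rough Dirichlet Data

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study stress tracking in quasi-static perfect plasticity with Dirichlet control. Meyer and Walther proved that global minimizers exist and are approximated by regularization if the control operator is compact into $H^1(\Omega)$. For boundary controls in $H^s$, this means $s>1/2$. We show that compactness into a larger space, normed by the work of the admissible stresses, is enough, provided that the objective does not involve the stress rate and the control operator is suitably regularized as well. If the equilibrated admissible stresses form a bounded set, a bounded operator into this space gives a solvable problem for all data *only if* it is compact. For yield sets with bounded deviatoric part, such as that of von Mises, every $s>0$ is admissible, while $s=0$ in general is not. For the von Mises set we also remove the exponential coupling between the smoothing parameter $\delta$ and the Yosida parameter $\lambda$. For objectives involving the stress rate, with data in $H^1(\Omega)$ and no hardening, the coupling $\delta=o(\sqrt\lambda)$ is sufficient and in general necessary.

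**Key words.** Perfect plasticity, Dirichlet control, rate-independent systems, Yosida regularization, non-existence of optimal controls

**AMS subject classifications.** 49J20, 49J40, 74C05

## 1. Introduction

This paper deals with the stress tracking problem

$$
\left\{\quad
\begin{aligned}
\min\ \ & J(\sigma,\ell):=\Psi(\sigma,\ell)+\tfrac\alpha2\|\dot\ell\|_{L^2(\mathcal X)}^2,\\
\text{s.t.}\ \ & -\operatorname{div}\sigma=0,\quad \sigma=\mathbb C(e(u)-z),\quad \dot z\in\partial I_{\mathcal K(\Omega)}(\sigma)\quad\text{in }\Omega,\\
& u=\mathcal G\ell+\mathfrak a\ \text{ on }\Gamma_D,\qquad \sigma\nu=0\ \text{ on }\Gamma_N,\\
& \sigma(0)=\sigma_0,\qquad \ell(0)=\ell(T)=0 .
\end{aligned}\right. \tag{P}
$$

Here $u$, $\sigma$ and $z$ are displacement, stress and plastic strain, and $e(u)$ is the symmetric gradient. The set $\mathcal K(\Omega)$ consists of the stress fields with values in a closed convex yield set $K$. The control $\ell$ takes values in a Hilbert space $\mathcal X$ and moves the Dirichlet boundary through a linear operator $\mathcal G$. The offset $\mathfrak a$ is given.

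Problem (P) was introduced by Meyer and Walther [13]. Their main theorem [13, Theorem 4.11] says that global minimizers of the problems regularized by viscosity or hardening accumulate strongly at global minimizers of (P). They assume that $\mathcal G$ maps into $\mathbf H^1(\Omega)$ and factors through a compact embedding. This excludes discontinuous boundary displacements, and even the energy space $\mathcal X=\mathbf H^{1/2}(\Gamma)$. For the smoothed problems, on which their optimality conditions and computations rest, they further require $\delta=o(\lambda^2e^{-c/\lambda})$ [13, Proposition 5.3].

We ask which control operators can really be admitted. The answer is given in terms of a space $\mathcal Y$ in which a boundary displacement is measured by the work that equilibrated admissible stresses perform on it. The stress is well defined for data in $\mathcal Y$. For objectives that are continuous under uniform convergence in time of the stress, class (O1) below, we prove the following.

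1. If $\mathcal G:\mathcal X\to\mathcal Y$ is compact, then (P) has a global minimizer, and the approximation theorem holds for suitable regularizations $\mathcal G_n$ of $\mathcal G$, which always exist. No coupling of $\delta$ and $\lambda$ is needed (Theorems 4.1 and 4.2).
2. Suppose that the equilibrated admissible stresses are bounded in $L^2$, as for the von Mises set with $\Gamma_N\ne\emptyset$. If $\mathcal G:\mathcal X\to\mathcal Y$ is bounded but not compact, then (P) has no minimizer for some $\mathfrak a$ and $\Psi$ (Theorem 4.1). In this situation the hypothesis in item 1 cannot be weakened.
3. If $K$ has bounded deviatoric part, every bounded operator into $\mathbf H^s(\Gamma)$ with $s>0$ is admissible (Theorem 5.2). If $K$ is a bounded neighborhood of $0$, the criterion is compactness into $\mathbf L^1(\Gamma_D)$. For the von Mises set we make it explicit for controls on a flat part of $\Gamma_D$. In the last two cases $s=0$ fails (Corollaries 5.4 and 5.6).

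Theorem 4.2 also treats the objectives of [13], which may depend on $\dot\sigma$, when $\mathcal G$ maps into $\mathbf H^1(\Omega)$. For yield sets with bounded deviatoric part, it shows that the compactness assumption of [13] can be deleted. For these objectives and without hardening, the exact coupling is $\delta=o(\sqrt\lambda)$ (Proposition 4.4).

Let us relate this to the literature. Optimal control of quasi-static plasticity with hardening is analyzed in [18, 12]. For perfect plasticity, the closest works are [13] and its companion [14] on displacement tracking, which uses Dirichlet data in $\mathbf H^2(\Omega)$. The existence theory for the state system in [16, 6] works with traces of $\mathbf H^1$-functions. We are not aware of results on (P) below this regularity, or of a necessary condition on $\mathcal G$.

Several of our ingredients have known origins. Integrable Dirichlet data are familiar from problems with linear growth, such as the total variation flow [1]. The integrability of the pressure and the boundedness of the shear traction for stresses with bounded deviator go back to Kohn and Temam [11]. Our notion of solution is modeled on the weak solutions of Brézis [5], and our treatment of the smoothing on Mosco convergence of potentials [3]. The regularized systems and the concluding argument for Theorem 4.2 are those of [13]. The necessity proof adapts the Baire category argument known from the Vitali–Hahn–Saks theorem. The Besov space in Section 5.3 reflects Uspenskii's trace theorem, for which see [7, 9].

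Section 2 fixes the setting. In Section 3 we solve the state equation for rough data and prove convergence of the regularized states. Section 4 contains the main theorems, and Section 5 applies them to concrete control spaces.

## 2. Notation and Standing Assumptions

*Notation.* We fix $T>0$ and write $L^p(X)$, $H^1(X)$ and $C(X)$ for spaces of $X$-valued functions on $[0,T]$. Bold letters denote spaces of vector fields. By $\mathbb L^2$ we denote the square integrable symmetric matrix fields on $\Omega$, with scalar product $(\cdot,\cdot)$ and norm $\|\cdot\|$. The deviator is $\tau^D=\tau-\frac1d(\operatorname{tr}\tau)I$, and $c$ is a generic constant.

*Domain.* The domain $\Omega\subset\mathbb R^d$, $d\ge2$, is bounded and has a Lipschitz boundary $\Gamma$. The set $\Gamma_D\subset\Gamma$ is closed and has positive measure, and $\Gamma_N=\Gamma\setminus\Gamma_D$. The space $\mathbf H^1_D(\Omega)$ is the closure in $\mathbf H^1(\Omega)$ of the smooth fields vanishing near $\Gamma_D$.

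*Coefficients.* The elasticity tensor $\mathbb C$ and the hardening tensor $\mathbb B$ are symmetric and positive definite, and $\mathbb A=\mathbb C^{-1}$. We write $\|\tau\|_{\mathbb A}^2=(\mathbb A\tau,\tau)$, and likewise for $\mathbb B$.

*Stresses.* The yield set $K$ is a closed convex set of symmetric matrices. We put
$$
\mathcal K(\Omega)=\{\tau\in\mathbb L^2:\tau\in K\text{ a.e.}\},\qquad
\mathcal E(\Omega)=\{\tau\in\mathbb L^2:(\tau,e(v))=0\ \ \forall v\in\mathbf H^1_D(\Omega)\},
$$
and $\mathcal C=\mathcal E(\Omega)\cap\mathcal K(\Omega)$. The $\mathbb L^2$-distance from $\tau$ to $\mathcal K(\Omega)$ is denoted by $\operatorname{dist}(\tau)$. We assume $\sigma_0\in\mathcal C$ and $\mathfrak a\in H^1(\mathbf H^1(\Omega))$, and set $z_0=e(\mathfrak a(0))-\mathbb A\sigma_0$.

*Optimization problem.* The space $\mathcal X$ is a separable Hilbert space, and $\alpha>0$. The control space $H^1_0(\mathcal X)=\{\ell\in H^1(\mathcal X):\ell(0)=\ell(T)=0\}$ carries the norm $\|\dot\ell\|_{L^2(\mathcal X)}$. We consider two classes of objectives.

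* **(O1)** $\Psi:C(\mathbb L^2)\times H^1_0(\mathcal X)\to\mathbb R$ is continuous and bounded from below, and $\Psi(\sigma,\ell)\le\liminf\Psi(\sigma_k,\ell_k)$ whenever $\sigma_k\to\sigma$ and $\ell_k\rightharpoonup\ell$.
* **(O2)** $\Psi:H^1(\mathbb L^2)\times H^1_0(\mathcal X)\to\mathbb R$ is continuous, bounded from below and weakly sequentially lower semicontinuous.

Class (O2) is that of [13]. The functional $\frac12\|\sigma(T)-\sigma_d\|^2$ used there for the optimality conditions belongs to both.

## 3. State Equation

We use the following result [5, Théorème 3.6]. Let $\varphi:H\to[0,\infty]$ be convex and lower semicontinuous on a Hilbert space, $\varphi(y_0)<\infty$ and $f\in L^2(H)$. Then $\dot y+\partial\varphi(y)\ni f$, $y(0)=y_0$, has a unique solution $y\in H^1(H)$, and
$$
\int_0^t\|\dot y\|_H^2+\varphi(y(t))=\varphi(y_0)+\int_0^t(f,\dot y)_H\qquad\text{for all }t. \tag{3.1}
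$$

### 3.1. Definitions and Auxiliary Results

The stress depends on the Dirichlet data only through their velocity $w$. For $w\in L^2(\mathbf H^1(\Omega))$, the *reduced solution* of [13, Definition 3.4] is the function $\sigma\in H^1(\mathbb L^2)$ with values in $\mathcal C$ that satisfies $\sigma(0)=\sigma_0$ and, for almost all $t$,
$$
(\mathbb A\dot\sigma-e(w),\tau-\sigma)\ge0\qquad\forall\tau\in\mathcal C. \tag{3.2}
$$
Applying the above result to the indicator function of $\mathcal C$, we see that it exists, is unique and fulfills
$$
\|\dot\sigma\|_{\mathbb A}^2=(e(w),\dot\sigma)\quad\text{a.e. in }(0,T). \tag{3.3}
$$
In (3.2), $w$ is paired with elements of $\mathcal C$ only. This motivates the following definition.

**Definition 3.1** (Work space). For $v\in\mathbf H^1(\Omega)$ and $\eta>0$ let
$$
|v|_0=\sup_{\tau\in\mathcal C}\frac{|(e(v),\tau)|}{1+\|\tau\|},\qquad
|v|_\eta=\sup_{\tau\in\mathcal E(\Omega)}\frac{|(e(v),\tau)|}{1+\|\tau\|+\eta^{-1}\operatorname{dist}(\tau)} .
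$$
The *work space* $\mathcal Y$ is the completion of $\mathbf H^1(\Omega)/\{|\cdot|_0=0\}$ with respect to $|\cdot|_0$. For operators on $\mathcal X$ we write $\|F\|_\eta=\sup_{\|x\|_{\mathcal X}\le1}|Fx|_\eta$, where $\eta\ge0$.

We have $|v|_0\le|v|_\eta\le\|e(v)\|$. These seminorms vanish on $\mathbf H^1_D(\Omega)$, so they depend only on the trace of $v$. We identify $v$ with its class in $\mathcal Y$. The work $(e(v),\tau)$ extends to a pairing with
$$
|\langle g,\tau\rangle|\le|g|_0\,(1+\|\tau\|)\qquad(g\in\mathcal Y,\ \tau\in\mathcal C), \tag{3.4}
$$
and $|g|_0$ is the best constant in (3.4). On bounded subsets of $\mathcal C$, the function $\langle g,\cdot\rangle$ is a uniform limit of weakly continuous functions, hence weakly continuous. We abbreviate $\langle g,\sigma-\tau\rangle=\langle g,\sigma\rangle-\langle g,\tau\rangle$.

Let $\mathcal F$ be the set of operators of finite rank in $\mathcal L(\mathcal X,\mathbf H^1(\Omega))$.

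**Lemma 3.2.** *(i) An operator $\mathcal G\in\mathcal L(\mathcal X,\mathcal Y)$ is compact if and only if $\inf_{F\in\mathcal F}\|\mathcal G-F\|_0=0$.*

*(ii) For $F\in\mathcal F$ we have $\|F\|_\eta\to\|F\|_0$ as $\eta\searrow0$.*

*Proof.* (i) A compact operator on $\mathcal X$ is the norm limit of its compositions with the projections onto the first $m$ vectors of an orthonormal basis. The images of these vectors can be approximated in $\mathcal Y$ by elements of $\mathbf H^1(\Omega)$. The converse is clear.

(ii) The seminorms are uniformly Lipschitz on $\mathbf H^1(\Omega)$, and $F$ maps the unit ball to a relatively compact set. So it suffices to prove $|v|_\eta\to|v|_0$ for fixed $v$. If this fails, there are $m>|v|_0$, $\eta_k\to0$ and $\tau_k\in\mathcal E(\Omega)$ with
$$
|(e(v),\tau_k)|\ge m\big(1+\|\tau_k\|+\eta_k^{-1}\operatorname{dist}(\tau_k)\big).
$$
In particular, $\operatorname{dist}(\tau_k)\le c\eta_k\|\tau_k\|$. A bounded subsequence would have a weak accumulation point $\tau\in\mathcal C$ with $|(e(v),\tau)|\ge m(1+\|\tau\|)$, which is impossible.

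Hence $\|\tau_k\|\to\infty$. Along a subsequence, $\tau_k/\|\tau_k\|\rightharpoonup\xi$ with $\|\xi\|\le1$ and $|(e(v),\xi)|\ge m$. For $r>0$ and large $k$, convexity gives $\operatorname{dist}\big(\sigma_0+r(\tau_k-\sigma_0)/\|\tau_k\|\big)\le cr\eta_k$. Thus $\sigma_0+r\xi\in\mathcal C$, and
$$
rm-|(e(v),\sigma_0)|\le|v|_0(1+\|\sigma_0\|+r).
$$
For large $r$ this is a contradiction. ∎

**Lemma 3.3.** *Let $F\in\mathcal L(\mathcal X,\mathbf H^1(\Omega))$ be compact, let $\ell_k\rightharpoonup\ell$ in $H^1_0(\mathcal X)$, and let $\{\tau_k\}$ be bounded in $H^1(\mathbb L^2)$. Then $\int_0^t(e(F\dot\ell_k-F\dot\ell),\tau_k)\to0$ uniformly in $t$.*

*Proof.* The functions $F(\ell_k-\ell)$ are equicontinuous and tend to zero in $\mathbf H^1(\Omega)$ at each time, hence uniformly. Now integrate by parts in time. ∎

**Definition 3.4** (Weak reduced solution). Let $w\in L^1(\mathcal Y)$. A function $\sigma\in C(\mathbb L^2)$ with values in $\mathcal C$ is a *weak reduced solution* if
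$$
\tfrac12\|\sigma(t)-\tau(t)\|_{\mathbb A}^2\le\tfrac12\|\sigma_0-\tau(0)\|_{\mathbb A}^2+\int_0^t\big[\langle w,\sigma-\tau\rangle-(\mathbb A\dot\tau,\sigma-\tau)\big] \tag{3.5}
$$
for all $t$ and all $\tau\in H^1(\mathbb L^2)$ with values in $\mathcal C$.

**Proposition 3.5** (Well-posedness). *For every $w\in L^1(\mathcal Y)$ there is exactly one weak reduced solution. For $w\in L^2(\mathbf H^1(\Omega))$ it is the reduced solution. Solutions for two velocities satisfy*
$$
\|\sigma_1-\sigma_2\|_{C(\mathbb L^2)}^2\le c\,\big(1+\|w_1\|_{L^1(\mathcal Y)}+\|w_2\|_{L^1(\mathcal Y)}\big)\,\|w_1-w_2\|_{L^1(\mathcal Y)}. \tag{3.6}
$$

*Proof.* Integration of (3.2) shows that reduced solutions satisfy (3.5). The choice $\tau\equiv\sigma_0$ and (3.4) yield $\|\sigma\|_{C(\mathbb L^2)}\le c(1+\|w\|_{L^1(\mathcal Y)})$.

Let $\sigma_1$ be a weak reduced solution and $\sigma_2$ a reduced solution. We test (3.5) with $\sigma_2$, and the inequality (3.2) for $\sigma_2$ with $\sigma_1$. This gives
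$$
\tfrac12\|\sigma_1(t)-\sigma_2(t)\|_{\mathbb A}^2\le\int_0^t\langle w_1-w_2,\sigma_1-\sigma_2\rangle, \tag{3.7}
$$
and hence (3.6) for such pairs.

Given $w$, choose $w_k\in L^2(\mathbf H^1(\Omega))$ with $w_k\to w$ in $L^1(\mathcal Y)$. The associated reduced solutions form a Cauchy sequence in $C(\mathbb L^2)$. Their limit satisfies (3.5) by dominated convergence, and by (3.7) every weak reduced solution equals this limit. Finally, (3.6) passes to the limit. ∎

The next lemma says that a long monotone loading drives the stress close to maximal work.

**Lemma 3.6.** *If $w$ equals a constant $g\in\mathcal Y$ on $(t_0,T)$, then*
$$
(T-t_0)\,\langle g,\tau-\sigma(T)\rangle\le\tfrac12\|\tau-\sigma(t_0)\|_{\mathbb A}^2\qquad\forall\tau\in\mathcal C .
$$

*Proof.* By (3.6) we may assume $w\in L^2(\mathbf H^1(\Omega))$ and $g\in\mathbf H^1(\Omega)$. By (3.3), $\langle g,\sigma(t)\rangle$ is nondecreasing on $[t_0,T]$. With (3.2) we obtain
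$$
\langle g,\tau-\sigma(T)\rangle\le\langle g,\tau-\sigma(t)\rangle\le-\tfrac{d}{dt}\tfrac12\|\tau-\sigma(t)\|_{\mathbb A}^2 .
$$
It remains to integrate over $(t_0,T)$. ∎

For $\mathcal G\in\mathcal L(\mathcal X,\mathcal Y)$ and $\ell\in H^1_0(\mathcal X)$, we denote by $\mathcal S(\ell)$ the weak reduced solution for $w=\mathcal G\dot\ell+\dot{\mathfrak a}$.

### 3.2. Regularization and Convergence

We treat all regularizations of [13] at once.

**Assumption 3.7** (Regularization). The parameters $\lambda_n,\varepsilon_n\ge0$ satisfy $0<\eta_n:=(\lambda_n+\varepsilon_n)^{1/2}\to0$. The potentials $\Phi_n$ are of one of the following types.

(a) *Yosida regularization.* Here $\Phi_n=\operatorname{dist}^2/(2\lambda_n)$ and $\theta_n=1$. If $\lambda_n=0$, then $\Phi_n$ is the indicator function of $\mathcal K(\Omega)$, and we require $\sigma_0-\varepsilon_n\mathbb Bz_0\in\mathcal K(\Omega)$.

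(b) *Smoothed von Mises condition.* Here $K=\{|\tau^D|\le\gamma\}$ with $\gamma>0$, $\lambda_n>0$, and $\delta_n\in(0,1)$ tends to zero. We put $\theta_n=1/(1+\delta_n)$ and
$$
\Phi_n(\tau)=\int_\Omega\varphi_n(|\tau^D|)\,dx,\qquad \varphi_n(r)=\frac1{\lambda_n}\int_0^r t\,\max\nolimits_{\delta_n}(1-\gamma/t)\,dt ,
$$
where $\max_\delta(t)=(t+\delta)^2/(4\delta)$ for $|t|<\delta$, and $\max_\delta(t)=\max\{0,t\}$ otherwise.

In case (b), $\Phi_n'$ is the operator $A_{\delta_n}$ of [13, Section 5.1]. The function $\varphi_n'$ is nondecreasing, vanishes on $[0,\theta_n\gamma]$ and is at least $(r-\gamma)_+/\lambda_n$. In both cases, therefore, $\Phi_n$ is convex and lower semicontinuous, and
$$
\operatorname{dist}^2\le2\lambda_n\Phi_n\ \text{ on }\{\Phi_n<\infty\},\qquad \Phi_n(\theta_n\tau)=0\ \ \forall\tau\in\mathcal K(\Omega). \tag{3.8}
$$

After elimination of the displacement, the regularized state equation for $w\in L^2(\mathbf H^1(\Omega))$ asks for $(\sigma,z)\in H^1(\mathcal E(\Omega)\times\mathbb L^2)$ with
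$$
(\mathbb A\dot\sigma+\dot z-e(w),\tau)=0\ \ \forall\tau\in\mathcal E(\Omega),\qquad \dot z\in\partial\Phi_n(\chi),\quad\chi:=\sigma-\varepsilon_n\mathbb Bz . \tag{3.9}
$$
For $\varepsilon_n=0$ this is the forced gradient flow of $\Phi_n$ on $\mathcal E(\Omega)$ with the norm $\|\cdot\|_{\mathbb A}$, and $z$ is found by integration. For $\varepsilon_n>0$, put $\beta=-\varepsilon_n\mathbb Bz$. Then (3.9) is the forced gradient flow of $\Phi_n(\sigma+\beta)$ on $\mathcal E(\Omega)\times\mathbb L^2$ with the squared norm $\|\sigma\|_{\mathbb A}^2+\varepsilon_n^{-1}(\mathbb B^{-1}\beta,\beta)$.

Hence (3.9) has a unique solution for all initial values with $\Phi_n(\chi(0))<\infty$, and (3.1) reads
$$
\int_0^t\big(\|\dot\sigma\|_{\mathbb A}^2+\varepsilon_n\|\dot z\|_{\mathbb B}^2\big)+\Phi_n(\chi(t))=\Phi_n(\chi(0))+\int_0^t(e(w),\dot\sigma). \tag{3.10}
$$
Given $\mathcal G_n\in\mathcal L(\mathcal X,\mathbf H^1(\Omega))$, we denote by $\mathcal S_n(\ell)$ the stress in (3.9) for $w=\mathcal G_n\dot\ell+\dot{\mathfrak a}$ and the initial values $(\sigma_0,z_0)$.

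**Lemma 3.8.** *A solution of (3.9) satisfies, for almost all $t$,*
$$
(\mathbb A\dot\sigma-e(w),\sigma-\theta_n\tau)+\varepsilon_n(\mathbb Bz,\dot z)+\Phi_n(\chi)\le0\qquad\forall\tau\in\mathcal C. \tag{3.11}
$$
*The difference $(\hat\sigma,\hat z)$ of two solutions with velocities $w_1,w_2$ satisfies*
$$
\|\hat\sigma(t)\|_{\mathbb A}^2\le\|\hat\sigma(0)\|_{\mathbb A}^2+\varepsilon_n\|\hat z(0)\|_{\mathbb B}^2+2\int_0^t(e(w_1-w_2),\hat\sigma). \tag{3.12}
$$

*Proof.* By (3.8), the subgradient inequality gives $(\dot z,\chi-\theta_n\tau)\ge\Phi_n(\chi)$. Testing (3.9) with $\sigma-\theta_n\tau$ yields (3.11). For (3.12), test the difference of the equations with $\hat\sigma$, use the monotonicity of $\partial\Phi_n$, and integrate. ∎

**Lemma 3.9** (A priori estimate). *For every $r>0$ there is $M(r)$, independent of $n$, with the following property. Let $H\in\mathcal L(\mathcal X,\mathbf H^1(\Omega))$, and let $(\sigma,z)$ solve (3.9) for $w=H\dot\ell+\dot{\mathfrak a}$. If $\|H\|_{\eta_n}$, $\|\dot\ell\|_{L^2(\mathcal X)}$, $\|\sigma(0)\|$ and $\|z(0)\|$ are at most $r$, then*
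$$
\|\sigma\|_{C(\mathbb L^2)}+\eta_n^{-1}\|\operatorname{dist}(\sigma)\|_{L^2(0,T)}\le M(r).
$$

*Proof.* Put $N^2=1+\|\sigma\|_{C(\mathbb L^2)}^2+\varepsilon_n\|z\|_{C(\mathbb L^2)}^2+\int_0^T\Phi_n(\chi)$, which is finite. From (3.8) we get
$$
\operatorname{dist}(\sigma)\le(2\lambda_n\Phi_n(\chi))^{1/2}+\varepsilon_n\|\mathbb Bz\|,
$$
and thus $\|\operatorname{dist}(\sigma)\|_{L^2(0,T)}\le c\eta_nN$. Since $\theta_n\sigma_0\in\mathcal C$, Definition 3.1 gives
$$
\int_0^T|(e(H\dot\ell),\sigma-\theta_n\sigma_0)|\le r\int_0^T\|\dot\ell\|_{\mathcal X}\big(2+\|\sigma_0\|+\|\sigma\|+\eta_n^{-1}\operatorname{dist}(\sigma)\big)\le cr^2N .
$$
The corresponding term with $\dot{\mathfrak a}$ is at most $cN$. Integrating (3.11) with $\tau=\sigma_0$, we find $N^2\le c(r)N$. ∎

**Definition 3.10** (Consistency). A sequence $\{\mathcal G_n\}\subset\mathcal L(\mathcal X,\mathbf H^1(\Omega))$ is *consistent* with $\mathcal G\in\mathcal L(\mathcal X,\mathcal Y)$ if for every $\kappa>0$ there is $F\in\mathcal F$ with
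$$
\|\mathcal G-F\|_0\le\kappa,\qquad\limsup_{n\to\infty}\|\mathcal G_n-F\|_{\eta_n}\le\kappa .
$$

If $\mathcal G$ is compact into $\mathbf H^1(\Omega)$, as in [13], then $\mathcal G_n=\mathcal G$ is consistent because $|v|_\eta\le\|e(v)\|$. Explicit examples for rough controls follow in Theorem 5.2.

**Lemma 3.11.** *An operator $\mathcal G\in\mathcal L(\mathcal X,\mathcal Y)$ admits a consistent sequence if and only if it is compact. The sequence can then be chosen in $\mathcal F$.*

*Proof.* Necessity follows from Lemma 3.2(i). If $\mathcal G$ is compact, choose $F_j\in\mathcal F$ with $\|\mathcal G-F_j\|_0\le1/j$. By Lemma 3.2(ii) there are $N_1<N_2<\dots$ such that $\|F_m-F_j\|_{\eta_n}\le3/j$ for all $j\le m$ and $n\ge N_m$. Put $\mathcal G_n=F_m$ for $N_m\le n<N_{m+1}$, and $\mathcal G_n=0$ for $n<N_1$. ∎

**Theorem 3.12** (Convergence of the states). *Let $\{\mathcal G_n\}$ be consistent with $\mathcal G$. If $\ell_n\rightharpoonup\ell$ in $H^1_0(\mathcal X)$, then $\mathcal S_n(\ell_n)\to\mathcal S(\ell)$ in $C(\mathbb L^2)$.*

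*Proof.* The stresses $\sigma_n=\mathcal S_n(\ell_n)$ need not be bounded in $H^1(\mathbb L^2)$. We compare them with stresses that are.

By consistency, $\|\mathcal G_n\|_{\eta_n}$ is bounded. Let $r$ be a common bound for $\|\mathcal G_n\|_{\eta_n}+2$, $\|\dot\ell_n\|_{L^2(\mathcal X)}$, $\|\sigma_0\|$ and $\|z_0\|$. Fix $\kappa\in(0,1)$ and take $F$ from Definition 3.10. For large $n$ we have $\|\mathcal G_n-F\|_{\eta_n}\le2\kappa$ and $\|F\|_{\eta_n}\le r$.

Let $(\tilde\sigma_n,\tilde z_n)$ solve (3.9) for $w=F\dot\ell_n+\dot{\mathfrak a}$ with
$$
\tilde\sigma_n(0)=\theta_n\sigma_0,\qquad \tilde z_n(0)=\begin{cases}0,&\lambda_n>0,\\ z_0,&\lambda_n=0.\end{cases}
$$
For these initial values, $\Phi_n(\tilde\chi_n(0))=0$. Let $\rho$ be the reduced solution for $v:=F\dot\ell+\dot{\mathfrak a}$.

*Step 1.* Lemma 3.9 applies to $\sigma_n$ and to $\tilde\sigma_n$. Therefore
$$
\int_0^T\big|(e((\mathcal G_n-F)\dot\ell_n),\sigma_n-\tilde\sigma_n)\big|
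\le2\kappa\int_0^T\|\dot\ell_n\|_{\mathcal X}\Big(2+\|\sigma_n\|+\|\tilde\sigma_n\|+\frac{\operatorname{dist}(\sigma_n)+\operatorname{dist}(\tilde\sigma_n)}{\eta_n}\Big)\le c\kappa ,
$$
with $c$ independent of $\kappa$ and $n$. The initial terms in (3.12) tend to zero, so
$$
\limsup_{n\to\infty}\|\sigma_n-\tilde\sigma_n\|_{C(\mathbb L^2)}^2\le c\kappa .
$$

*Step 2.* We claim that $\tilde\sigma_n\to\rho$ in $C(\mathbb L^2)$. By (3.10), $\{\tilde\sigma_n\}$ is bounded in $H^1(\mathbb L^2)$. It suffices to prove the claim along subsequences with a weak limit $\rho^*$. Lemma 3.9 gives $\operatorname{dist}(\tilde\sigma_n)\to0$ in $L^2(0,T)$, so $\rho^*$ takes values in $\mathcal C$.

Inequality (3.11) with $\tau=\rho(t)$ yields
$$
\begin{aligned}
\tfrac12\|\tilde\sigma_n(t)-\theta_n\rho(t)\|_{\mathbb A}^2\le\ &\tfrac{\varepsilon_n}2\|z_0\|_{\mathbb B}^2+\int_0^t(e(F\dot\ell_n-F\dot\ell),\tilde\sigma_n-\theta_n\rho)\\
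&+\int_0^t(e(v)-\theta_n\mathbb A\dot\rho,\tilde\sigma_n-\theta_n\rho).
\end{aligned}
$$
The first integral tends to zero uniformly by Lemma 3.3. The second is equicontinuous in $t$ and converges pointwise, hence uniformly, to $\int_0^t(e(v)-\mathbb A\dot\rho,\rho^*-\rho)$. This limit is nonpositive by (3.2), which proves the claim.

*Step 3.* By (3.6), $\|\rho-\mathcal S(\ell)\|_{C(\mathbb L^2)}^2\le c\kappa$. Altogether $\limsup\|\sigma_n-\mathcal S(\ell)\|^2_{C(\mathbb L^2)}\le c\kappa$, and $\kappa$ was arbitrary. ∎

## 4. Existence and Approximation of Optimal Controls

For $\mathcal G\in\mathcal L(\mathcal X,\mathcal Y)$, the rigorous form of (P) and its regularization are
$$
\min_{\ell\in H^1_0(\mathcal X)}J(\mathcal S(\ell),\ell)\quad(\mathrm P),\qquad\qquad
\min_{\ell\in H^1_0(\mathcal X)}J(\mathcal S_n(\ell),\ell)\quad(\mathrm P_n).
$$

### 4.1. Existence of Optimal Controls

**Theorem 4.1** (Characterization of solvability). *Fix $\sigma_0\in\mathcal C$, $\alpha>0$ and $\mathcal G\in\mathcal L(\mathcal X,\mathcal Y)$. Consider the statements:*

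*(i) $\mathcal G:\mathcal X\to\mathcal Y$ is compact.*

*(ii) For every $\mathfrak a$, $\ell_k\rightharpoonup\ell$ in $H^1_0(\mathcal X)$ implies $\mathcal S(\ell_k)\to\mathcal S(\ell)$ in $C(\mathbb L^2)$.*

*(iii) For every $\mathfrak a$ and every $\Psi$ of class (O1), problem (P) has a global minimizer.*

*Then (i)⇒(ii)⇒(iii). If $\mathcal C$ is bounded in $\mathbb L^2$, the three statements are equivalent. In that case, if (i) fails, then (iii) fails for an objective of the form*
$$
\Psi(\sigma,\ell)=\tfrac12\|\sigma(T)-\sigma_d\|^2+p(\ell),
$$
*where $\sigma_d\in\mathbb L^2$ and $p\ge0$ is weakly sequentially continuous.*

*Proof.* (i)⇒(ii). For $\mathcal G\in\mathcal F$, the stresses are bounded in $H^1(\mathbb L^2)$ by (3.3), and (ii) follows from (3.7) and Lemma 3.3. By Lemma 3.2(i) and (3.6), the solution operator of a general compact $\mathcal G$ is a limit of such solution operators, uniformly on bounded sets.

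(ii)⇒(iii) follows by the direct method.

Now let $\mathcal C$ be bounded and $\mathcal G$ not compact. Then there are $x_k\rightharpoonup0$ in $\mathcal X$ and $c_0>0$ such that $g_k=\mathcal Gx_k$ satisfies $|g_k|_0>3c_0$. After changing the signs of some $x_k$, we find $\tau_k\in\mathcal C$ with
$$
\langle g_k,\tau_k\rangle\ge3c_0,\qquad\text{whereas}\qquad\langle g_k,\tau\rangle\to0\ \text{ for each fixed }\tau\in\mathcal C. \tag{4.1}
$$

*Step 1: choice of $\mathfrak a$.* Let $\mathcal A_0$ be the set of all terminal values $\sigma(T)$ of reduced solutions starting at $\sigma_0$, for arbitrary $w\in L^2(\mathbf H^1(\Omega))$. Its weak closure $\mathcal A\subset\mathcal C$ is weakly compact. By Proposition 3.5, it contains the terminal value of every weak reduced solution.

By (4.1), $\mathcal A$ is the union of the weakly closed sets
$$
\mathcal A_N=\{\tau\in\mathcal A:\langle g_k,\tau\rangle\le c_0\ \ \forall k\ge N\},\qquad N\ge1 .
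$$
By Baire's theorem, some $\mathcal A_N$ contains a nonempty set $U$ that is weakly open relative to $\mathcal A$. Choose $\bar\sigma\in U\cap\mathcal A_0$, attained with the velocity $w$. Put $\mathfrak a(t)=\int_0^{\min\{3t,T\}}w$. Since (3.2) is rate-independent, this offset gives $\mathcal S(0)(T)=\bar\sigma$.

*Step 2: a weakly null sequence of controls.* Let $\psi$ be the continuous function that vanishes on $[0,T/3]$, has slope $-1$ on $(T/3,2T/3)$ and has slope $1$ on $(2T/3,T)$. For $\Lambda>0$, the controls $\ell_k=\Lambda\psi x_k$ tend weakly to zero in $H^1_0(\mathcal X)$. On $(2T/3,T)$ the velocity is $\Lambda g_k$.

Let $\sigma_k=\mathcal S(\ell_k)$, and let $D$ be the diameter of $\mathcal C$ with respect to $\|\cdot\|_{\mathbb A}$. Lemma 3.6 gives
$$
\langle g_k,\sigma_k(T)\rangle\ge\langle g_k,\tau_k\rangle-\frac{3D^2}{2\Lambda T}\ge2c_0
$$
once $\Lambda$ is fixed large enough. Hence $\sigma_k(T)\in\mathcal A\setminus U$ for $k\ge N$. Along a subsequence, $\sigma_k(T)\rightharpoonup\sigma^*\in\mathcal A\setminus U$. In particular, $\sigma^*\ne\bar\sigma$.

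*Step 3: choice of $\sigma_d$.* Put $\sigma_d=\bar\sigma+L(\sigma^*-\bar\sigma)$ and
$$
j(\ell)=\tfrac12\|\mathcal S(\ell)(T)-\sigma_d\|^2+\tfrac\alpha2\|\dot\ell\|_{L^2(\mathcal X)}^2 .
$$
Then
$$
j(\ell_k)-j(0)=\tfrac12\|\sigma_k(T)-\bar\sigma\|^2+\tfrac\alpha2\|\dot\ell_k\|_{L^2(\mathcal X)}^2-L\,(\sigma_k(T)-\bar\sigma,\sigma^*-\bar\sigma).
$$
The first two terms are bounded independently of $L$, and the scalar product tends to $\|\sigma^*-\bar\sigma\|^2>0$. We fix $L$ so large that $\limsup j(\ell_k)<j(0)$.

*Step 4: choice of $p$.* With an orthonormal basis $\{b_i\}$ of $H^1_0(\mathcal X)$, let $|\ell|_*^2=\sum_i2^{-i}(\ell,b_i)_{H^1_0(\mathcal X)}^2$. This norm is weakly sequentially continuous. The function
$$
m(r)=\inf\{j(\ell):|\ell|_*\le r\},\qquad r>0,
$$
is nonnegative and nonincreasing. Since $|\ell_k|_*\to0$, Step 3 shows that $m_*:=\lim_{r\searrow0}m(r)<j(0)$. Define
$$
\omega(0)=0,\qquad\omega(r)=r+\frac1r\int_r^{2r}(m_*-m(t))\,dt,\qquad p(\ell)=\omega(|\ell|_*).
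$$
The function $\omega$ is continuous on $[0,\infty)$, and $\omega(r)\ge r+m_*-m(r)$ for $r>0$.

For $\ell\ne0$ we thus have $j(\ell)+p(\ell)\ge m_*+|\ell|_*>m_*$. Also $j(0)+p(0)>m_*$. On the other hand, $\inf(j+p)\le m(r)+\max_{[0,r]}\omega$, which tends to $m_*$ as $r\searrow0$. So the infimum equals $m_*$ and is not attained. ∎

### 4.2. Convergence of Global Minimizers

We call $\{\ell_n\}$ a sequence of *almost minimizers* if $J(\mathcal S_n(\ell_n),\ell_n)-\inf(\mathrm P_n)\to0$. Such sequences always exist. If $\mathcal G_n$ is compact into $\mathbf H^1(\Omega)$, then $(\mathrm P_n)$ has exact minimizers. Indeed, by (3.10), (3.12) and Lemma 3.3, $\mathcal S_n$ then turns weak convergence of controls into weak convergence in $H^1(\mathbb L^2)$ and strong convergence in $C(\mathbb L^2)$.

**Theorem 4.2** (Approximation of global minimizers). *Let $\mathcal G\in\mathcal L(\mathcal X,\mathcal Y)$ be compact, let Assumption 3.7 hold, and let $\{\mathcal G_n\}$ be consistent with $\mathcal G$. Suppose that one of the following holds:*

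*(A) $\Psi$ is of class (O1).*

*(B) $\Psi$ is of class (O2), $\mathcal G_n=\mathcal G\in\mathcal L(\mathcal X,\mathbf H^1(\Omega))$, and $\Phi_n(\sigma_0-\varepsilon_n\mathbb Bz_0)\to0$.*

*Then $\inf(\mathrm P_n)\to\min(\mathrm P)$. Every sequence of almost minimizers is bounded. Each of its weakly convergent subsequences converges strongly in $H^1_0(\mathcal X)$ to a global minimizer of (P). The associated stresses converge strongly in $C(\mathbb L^2)$, and in case (B) also in $H^1(\mathbb L^2)$.*

*Proof.* We first supplement Theorem 3.12 in case (B). Let $\ell_n\rightharpoonup\ell$, $\sigma_n=\mathcal S_n(\ell_n)$ and $\sigma=\mathcal S(\ell)$. By (3.10), $\{\sigma_n\}$ is bounded in $H^1(\mathbb L^2)$, so $\sigma_n\rightharpoonup\sigma$ in this space. If $\ell_n\to\ell$ strongly, then (3.10) and (3.3) give
$$
\limsup_{n\to\infty}\int_0^T\|\dot\sigma_n\|_{\mathbb A}^2\le\int_0^T(e(\mathcal G\dot\ell+\dot{\mathfrak a}),\dot\sigma)=\int_0^T\|\dot\sigma\|_{\mathbb A}^2 ,
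$$
and thus $\sigma_n\to\sigma$ in $H^1(\mathbb L^2)$.

Write $f_n(\ell)=J(\mathcal S_n(\ell),\ell)$ and $f(\ell)=J(\mathcal S(\ell),\ell)$. In both cases, and along every subsequence, we now have
$$
f_n(\ell)\to f(\ell)\ \text{ for all }\ell,\qquad \ell_n\rightharpoonup\ell\ \Longrightarrow\ f(\ell)\le\liminf f_n(\ell_n).
$$

Almost minimizers satisfy $f_n(\ell_n)\le f_n(0)+o(1)$, so they are bounded. If $\ell_n\rightharpoonup\bar\ell$ along a subsequence, then for every $\ell$
$$
f(\bar\ell)\le\liminf f_n(\ell_n)\le\limsup f_n(\ell_n)\le\lim f_n(\ell)=f(\ell).
$$
So $\bar\ell$ is a global minimizer, and the choice $\ell=\bar\ell$ shows $f_n(\ell_n)\to f(\bar\ell)$. Both summands of $J$ are lower semicontinuous along the sequence, hence both converge. In particular $\|\dot\ell_n\|_{L^2(\mathcal X)}\to\|\dot{\bar\ell}\|_{L^2(\mathcal X)}$, which gives strong convergence of the controls and then of the stresses. Since every subsequence has a weakly convergent subsequence, the optimal values converge. ∎

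**Remark 4.3.** Theorem 4.11 of [13] corresponds to case (B) with Assumption 3.7(a) and $\mathcal G$ compact into $\mathbf H^1(\Omega)$. Under (a), the quantity $\Phi_n(\sigma_0-\varepsilon_n\mathbb Bz_0)$ vanishes if $\varepsilon_n=0$ or $\lambda_n=0$. If both parameters are positive, its vanishing is used in the proof of [13, Lemma 3.20].

In case (A), the parameters $\delta_n$ and $\lambda_n$ are independent. In case (B), the required coupling can be determined exactly.

**Proposition 4.4** (Coupling of the parameters). *Let Assumption 3.7(b) hold with $\varepsilon_n=0$, and let $\mathcal G_n=\mathcal G\in\mathcal L(\mathcal X,\mathbf H^1(\Omega))$.*

*(i) If $\delta_n^2/\lambda_n\to0$, the conclusions of Theorem 4.2 hold for every $\Psi$ of class (O2).*

*(ii) Let $|\sigma_0^D|=\gamma$ on a set of positive measure, $\mathfrak a=0$ and $\Psi=\|\dot\sigma\|_{L^2(\mathbb L^2)}^2$. If $\inf(\mathrm P_n)\to\min(\mathrm P)$, then $\delta_n^2/\lambda_n\to0$.*

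*Proof.* The integrand defining $\varphi_n(\gamma)$ vanishes on $[0,\theta_n\gamma]$ and is at most $\gamma\delta_n/4$. On $[\gamma/(1+\delta_n/2),\gamma]$ it is at least $\gamma\delta_n/32$. Hence
$$
\frac{\gamma^2\delta_n^2}{96\lambda_n}\le\varphi_n(\gamma)\le\frac{\gamma^2\delta_n^2}{4\lambda_n}. \tag{4.2}
$$

(i) We have $\Phi_n(\sigma_0)\le|\Omega|\varphi_n(\gamma)\to0$. Compactness into $\mathcal Y$ and consistency are shown in Theorem 5.2(a) below.

(ii) Here $\min(\mathrm P)=0$, attained at $\ell=0$. So there are $\ell_n\to0$ such that $\sigma_n=\mathcal S_n(\ell_n)$ satisfies $\dot\sigma_n\to0$ in $L^2(\mathbb L^2)$. By (3.10), $\Phi_n(\sigma_n(t))-\Phi_n(\sigma_0)\to0$ uniformly in $t$. By (3.11) with $\tau=\sigma_0$, $\int_0^T\Phi_n(\sigma_n)\to0$. Thus $\Phi_n(\sigma_0)\to0$, and the lower bound in (4.2) gives the claim. ∎

## 5. Realizations of the Operator $\mathcal G$

It remains to express compactness into $\mathcal Y$ in terms of standard spaces.

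### 5.1. Controls in Sobolev Spaces

In this subsection we assume
$$
|\tau^D|\le R\qquad\forall\tau\in K, \tag{5.1}
$$
as is the case for the von Mises and Tresca conditions. We use two classical linear operators, each bounded for all $q\in(1,\infty)$:

* a right inverse $\mathfrak E:\mathbf W^{1-1/q,q}(\Gamma)\to\mathbf W^{1,q}(\Omega)$ of the trace [10, Theorem 1.5.1.3];
* Bogovskiĭ's right inverse $\mathfrak B$ of the divergence, which maps $L^q$-functions with mean zero to $\mathbf W^{1,q}_0(\Omega)$ [8, Section III.3].

**Lemma 5.1.** *Assume (5.1) and let $s\in(0,1/2]$. Then*
$$
|v|_\eta\le c\,\big(\|v\|_{\mathbf H^s(\Gamma)}+\eta\|v\|_{\mathbf H^{1/2}(\Gamma)}\big)\qquad\forall v\in\mathbf H^1(\Omega),\ \eta\ge0. \tag{5.2}
$$
*If $\Gamma_N\ne\emptyset$, then $\mathcal C$ is bounded in $\mathbb L^2$.*

*Proof.* Choose $q\in(1,2)$ with $1-1/q<s$, so that $\mathbf H^s(\Gamma)\hookrightarrow\mathbf W^{1-1/q,q}(\Gamma)$. Let $\tilde v=\mathfrak E(v|_\Gamma)$, let $m$ be the mean of $\operatorname{div}\tilde v$, and put $u=\tilde v-\mathfrak B(\operatorname{div}\tilde v-m)$. Then $u-v\in\mathbf H^1_0(\Omega)$, $\operatorname{div}u=m$, and
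$$
|m|+\|u\|_{\mathbf W^{1,q}(\Omega)}\le c\|v\|_{\mathbf H^s(\Gamma)},\qquad\|u\|_{\mathbf H^1(\Omega)}\le c\|v\|_{\mathbf H^{1/2}(\Gamma)} .
$$
For $\tau\in\mathcal E(\Omega)$ with projection $\hat\tau$ onto $\mathcal K(\Omega)$,
$$
(e(v),\tau)=(e(u),\hat\tau^D)+(e(u),(\tau-\hat\tau)^D)+\frac md\int_\Omega\operatorname{tr}\tau .
$$
The three terms are bounded by $R\|e(u)\|_{L^1}$, $\|e(u)\|\operatorname{dist}(\tau)$ and $c|m|\|\tau\|$. This proves (5.2).

Now let $\tau\in\mathcal C$ and $\pi=\frac1d\operatorname{tr}\tau$, with mean $\bar\pi$. Testing the equilibrium condition with $\mathfrak B(\pi-\bar\pi)$ gives $\|\pi-\bar\pi\|_{L^2}\le cR$. If $\Gamma_N\neq\emptyset$, there is $v_0\in\mathbf H^1_D(\Omega)$ with $\int_\Omega\operatorname{div}v_0\ne0$: take a cutoff function at a point of $\Gamma_N$ times a direction transversal to $\Gamma$. Testing with $v_0$ bounds $\bar\pi$. ∎

By (5.2) and density, $\mathbf H^s(\Gamma)$ maps continuously into $\mathcal Y$. Mollification at scale $h$ in local charts gives bounded linear operators $M_h$ from $\mathbf L^2(\Gamma)$ into the Lipschitz fields on $\Gamma$. For $0<t<s\le1/2$, they satisfy the usual estimates
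$$
\|M_hg-g\|_{\mathbf H^t(\Gamma)}\le ch^{s-t}\|g\|_{\mathbf H^s(\Gamma)},\qquad\|M_hg\|_{\mathbf H^{1/2}(\Gamma)}\le ch^{s-1/2}\|g\|_{\mathbf H^s(\Gamma)}. \tag{5.3}
$$

**Theorem 5.2** (Controls of any positive order). *Assume (5.1). In each of the following cases, $\mathcal G$ is compact into $\mathcal Y$ and $\{\mathcal G_n\}$ is consistent with $\mathcal G$.*

*(a) $\mathcal G\in\mathcal L(\mathcal X,\mathbf H^1(\Omega))$ is arbitrary, and $\mathcal G_n=\mathcal G$.*

*(b) $\mathcal G\in\mathcal L(\mathcal X,\mathbf H^s(\Gamma))$ with $0<s\le1/2$, and $\mathcal G_n=\mathfrak EM_{h_n}\mathcal G$, where*
$$
h_n\to0,\qquad(\lambda_n+\varepsilon_n)\,h_n^{2s-1}\to0 .
$$

*Proof.* In case (a) put $s=1/2$, and in both cases fix $t\in(0,s)$. Passing to traces, $\mathcal G$ is compact into $\mathbf H^t(\Gamma)$, hence into $\mathcal Y$. Moreover,
$$
\|\mathcal G_n-\mathcal G\|_{\mathcal L(\mathcal X,\mathbf H^t(\Gamma))}\to0,\qquad\eta_n\|\mathcal G_n\|_{\mathcal L(\mathcal X,\mathbf H^{1/2}(\Gamma))}\to0 .
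$$
This is trivial in case (a) and follows from (5.3) in case (b).

As in Lemma 3.2(i), for every $\kappa>0$ there is $F\in\mathcal F$ with $\|\mathcal G-F\|_{\mathcal L(\mathcal X,\mathbf H^t(\Gamma))}\le\kappa$. Estimate (5.2) with $t$ in place of $s$ gives $\|\mathcal G-F\|_0\le c\kappa$ and $\limsup\|\mathcal G_n-F\|_{\eta_n}\le c\kappa$. ∎

Thus, for objectives of class (O1), the boundary displacement itself can serve as the control, with $\mathcal X=\mathbf H^s(\Gamma)$. For $s<1/2$ it may have jumps. In case (b), each $\mathcal G_n$ is compact into $\mathbf H^1(\Omega)$ and bounded into every $\mathbf W^{1,p}(\Omega)$ with $p<\infty$. So $(\mathrm P_n)$ has exact minimizers and is of the type analyzed in [13].

### 5.2. Bounded Yield Sets

Let $\mathcal R$ be the space of infinitesimal rigid motions, and put $[v]=\inf_{\varrho\in\mathcal R}\|v-\varrho\|_{\mathbf L^1(\Gamma_D)}$.

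**Lemma 5.3.** *Let $v\in\mathbf H^1(\Omega)$. If $0\in\operatorname{int}K$, then $[v]\le c|v|_0$. If $K$ is bounded, then $|v|_0\le c[v]$.*

*Proof.* By duality there is $f\in\mathbf L^\infty(\Gamma_D)$ with $|f|\le1$ that annihilates $\mathcal R$ and satisfies $\int_{\Gamma_D}f\cdot v=[v]$. The trace and Poincaré inequalities for fields of bounded deformation [4, 17] give
$$
\inf_{\varrho\in\mathcal R}\|u-\varrho\|_{\mathbf L^1(\Gamma)}\le c\|e(u)\|_{L^1}\qquad\forall u\in\mathbf H^1(\Omega).
$$
Hence $e(u)\mapsto\int_{\Gamma_D}f\cdot u$ is well defined and bounded in the $L^1$-norm. By the Hahn–Banach theorem it is represented by a symmetric field $\tau$ with $\|\tau\|_{L^\infty}\le c$. This field lies in $\mathcal E(\Omega)$. If $0\in\operatorname{int}K$, a fixed multiple of it lies in $\mathcal C$, and the first estimate follows.

If $K$ is bounded, every $\tau\in\mathcal C$ is bounded and divergence-free. By [2, Theorem 1.2] it has a normal trace with $\|\tau\nu\|_{\mathbf L^\infty(\Gamma)}\le c$ and $(e(v),\tau)=\int_\Gamma v\cdot\tau\nu$. The equilibrium condition forces $\tau\nu=0$ on $\Gamma_N$. Since $e$ vanishes on $\mathcal R$, the second estimate follows. ∎

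**Corollary 5.4.** *Let $K$ be bounded with $0\in\operatorname{int}K$, and let $\mathcal G\in\mathcal L(\mathcal X,\mathbf L^1(\Gamma_D))$. Then (P) is solvable for all $\mathfrak a$ and all $\Psi$ of class (O1) if and only if $\mathcal G$ is compact into $\mathbf L^1(\Gamma_D)$. In particular, this fails for $\mathcal X=\mathbf L^2(\Gamma_D)$ with $\mathcal G$ the inclusion.*

*Proof.* By Lemma 5.3, $\mathcal Y$ is isomorphic to $\mathbf L^1(\Gamma_D)/\mathcal R$. Since $\mathcal R$ is finite-dimensional and $\mathcal C$ is bounded, Theorem 4.1 gives the equivalence. A Rademacher sequence shows that the inclusion of $L^2$ in $L^1$ is not compact. ∎

### 5.3. The von Mises Condition on a Flat Boundary Part

If the pressure is unconstrained, normal and tangential controls behave differently. We assume that, for some $\gamma,R,r>0$,
$$
\{|\tau^D|\le\gamma\}\subset K\subset\{|\tau^D|\le R\},\qquad\Omega\cap Q=Q\cap\{x_d>0\},\qquad Q\cap\{x_d=0\}\subset\Gamma_D, \tag{5.4}
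$$
where $Q=(-2r,2r)^d$. The controls act on $\Gamma_c=(-r,r)^{d-1}\times\{0\}$ and are extended by zero. We write $x=(x',x_d)$ and $g=(g',g_d)$, and denote the unit vectors by $\mathbf e_i$.

**Proposition 5.5.** *Under (5.4), the following norms are equivalent on $C_c^\infty(\Gamma_c;\mathbb R^d)$:*
$$
|g|_0\quad\text{and}\quad\|g'\|_{L^1(\Gamma_c)}+\|g_d\|_{B^0_{1,1}(\mathbb R^{d-1})}.
$$

*Proof.* We use compactly supported orthonormal tensor product wavelets of class $C^3$ on $\mathbb R^{d-1}$. Owing to the vanishing moments, each generator has the form $\psi=\partial_i^2\Theta$ for some $i<d$, where $\Theta\in C^3$ is supported in the same box as $\psi$. For $\mu=(\psi,j,k)$ put
$$
\psi_\mu=\psi(2^j\cdot-k),\qquad b_\mu=\int g_d\,\psi_\mu\,dx' .
$$
Fix $j_0\ge0$ so large that $2^{-j_0}<r$ and that all support boxes of level $j\ge j_0$ meeting $\Gamma_c$ lie in $(-\frac32r,\frac32r)^{d-1}$. Only such $\mu$ occur below.

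We have $g_d=Pg_d+\sum_\mu2^{j(d-1)}b_\mu\psi_\mu$ with convergence in $H^1$, where $P$ projects onto the scaling functions of level $j_0$. The $b_\mu$ together with the scaling coefficients identify $B^0_{1,1}$ with the sequence space $\ell^1$ [15, Chapter 6]. In particular, $\|g_d\|_{B^0_{1,1}}$ is equivalent to $\|g_d\|_{L^1}+\sum_\mu|b_\mu|$.

Let $\zeta\in C_c^\infty(-1,1)$ equal $1$ near $0$.

*Upper bound.* For large $m$, the field $v_m=\zeta(mx_d)(g'(x'),0)$ has trace $(g',0)$. Its symmetric gradient is the sum of a trace-free term with $L^1$-norm at most $c\|g'\|_{L^1}$ and a term that tends to zero in $\mathbb L^2$. Hence $|(g',0)|_0\le c\|g'\|_{L^1}$.

For the normal part, consider
$$
v=\psi(x')\zeta(x_d)\,\mathbf e_d-\partial_i\Theta(x')\zeta'(x_d)\,\mathbf e_i .
$$
This field is divergence-free and equals $\psi\mathbf e_d$ on $\{x_d=0\}$. The symmetric gradient of $v(2^jx-(k,0))$ has $L^1$-norm at most $c2^{-j(d-1)}$. Thus $|\psi_\mu\mathbf e_d|_0\le c2^{-j(d-1)}$. Since $Pg_d$ lies in a fixed finite-dimensional space, we obtain
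$$
|g_d\mathbf e_d|_0\le c\Big(\|g_d\|_{L^1}+\sum_\mu|b_\mu|\Big).
$$

*Lower bound.* The field $g$ vanishes on $(Q\cap\Gamma)\setminus\Gamma_c$, and the $L^1$-norm over this set is a norm on $\mathcal R$. Therefore $\|g\|_{L^1}\le c[g]\le c|g|_0$ by Lemma 5.3.

To estimate the $b_\mu$, we construct stresses that are hydrostatic on the boundary. Let $\vartheta(x_d)=\frac12x_d^2\zeta(x_d)$. We write $a\vee b=a\otimes b+b\otimes a$, and $\nabla'$, $\Delta'$ for the tangential gradient and Laplacian. Put
$$
\begin{aligned}
\Xi={}&\psi\zeta\;\mathbf e_d\otimes\mathbf e_d-\zeta'\,\partial_i\Theta\;\mathbf e_i\vee\mathbf e_d+\zeta''\Theta\;\mathbf e_i\otimes\mathbf e_i\\
&+\vartheta''\psi\,(I-\mathbf e_d\otimes\mathbf e_d)-\vartheta'\,\nabla'\psi\vee\mathbf e_d+\vartheta\,\Delta'\psi\;\mathbf e_d\otimes\mathbf e_d .
\end{aligned}
$$
Each line is a symmetric, divergence-free $C^1$-field with compact support. On $\{x_d=0\}$ we have $\Xi=\psi I$, so $|\Xi^D|\le c|x_d|$. The rescaled fields $\Xi_\mu=\Xi(2^jx-(k,0))$ belong to $\mathcal E(\Omega)$, because their supports meet $\Gamma$ only in $\Gamma_D$.

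Consider a finite sum $\tau=-\sum_\mu\operatorname{sign}(b_\mu)\,\Xi_\mu$. On each level the supports have bounded overlap and lie in $\{x_d<2^{-j}\}$. Consequently, in $\Omega$,
$$
|\tau^D(x)|\le c\sum_{j:\,2^j|x_d|<1}2^j|x_d|\le c,\qquad\|\tau\|\le c\sum_{j\ge0}2^{-j/2}\le c .
$$
By (5.4), a fixed multiple of $\tau$ lies in $\mathcal C$. As $\nu=-\mathbf e_d$ on $\Gamma_c$, the work of $\tau$ on $g$ equals $\sum_\mu|b_\mu|$. Hence $\sum_\mu|b_\mu|\le c|g|_0$. ∎

By Proposition 5.5, the closure $\mathcal Z$ of $C_c^\infty(\Gamma_c;\mathbb R^d)$ in $L^1(\Gamma_c;\mathbb R^{d-1})\times B^0_{1,1}(\mathbb R^{d-1})$ is a closed subspace of $\mathcal Y$.

**Corollary 5.6.** *Assume (5.4) and $\Gamma_N\ne\emptyset$, and let $\mathcal G\in\mathcal L(\mathcal X,\mathcal Z)$. Then (P) is solvable for all $\mathfrak a$ and all $\Psi$ of class (O1) if and only if the tangential part of $\mathcal G$ is compact into $L^1(\Gamma_c;\mathbb R^{d-1})$.*

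*In particular, Theorem 5.2(b) does not extend to $s=0$. For tangential controls in $L^2(\Gamma_c)$ there are data for which (P) has no minimizer. For normal controls, $|\cdot|_0$ is not even bounded by the $L^2$-norm.*

*Proof.* Weakly null sequences in $\ell^1$ converge in norm, so the normal part of $\mathcal G$ is always compact. The set $\mathcal C$ is bounded by Lemma 5.1, and Theorem 4.1 gives the equivalence.

The inclusion $L^2(\Gamma_c)\hookrightarrow L^1(\Gamma_c)$ is not compact, which settles the tangential case. If the $B^0_{1,1}$-norm were bounded by the $L^2$-norm on $C_c^\infty(\Gamma_c)$, this inclusion would factor through $B^0_{1,1}$ and thus be compact. This settles the normal case. ∎

**Remark 5.7.** The necessity in Theorem 4.1 is proved only for bounded $\mathcal C$ and for operators bounded into $\mathcal Y$. For the von Mises set on a general Lipschitz boundary, we have not identified $\mathcal Y$ with a classical space. Lemmas 5.1 and 5.3 place its norm between that of $\mathbf L^1(\Gamma_D)/\mathcal R$ and those of $\mathbf H^s(\Gamma)$, $s>0$.
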